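# The Optimal Number of Poisson–Binomial Steps for Count Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Count Flow Map generates count vectors by composing transitions with Poisson births and Binomial deaths. The map term of its error bound decays as $1/L$ in the number of steps $L$. We determine how far the error can be reduced when the transition parameters may be arbitrary functions of the state. Consider distributions on $\mathbb N_0^d$ that can be coupled within distance $R\ge2$ in every coordinate. The worst-case number of steps needed for total variation error $\delta\le1/2$ lies between $\log_2\log_2R+\log_2(d/\delta)-8$ and $\log_2\log_2R+C\log_2(d/\delta)$, where $C$ is an absolute constant. The lower bound holds for any number of mixture components. The upper bound uses one component and no auxiliary coordinates, and it allows arbitrary dependence in the target. This speed can require leaving the signed-binomial bridge. In a point-mass example, tracking the bridge marginals within $\delta\le1/8$ takes $\Omega(\log R)$ steps on every time grid and $\Omega(dR/\delta)$ steps on a uniform grid. The upper bounds concern what the kernels can represent, and do not address network size or training.

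## 1 Introduction

Gene expression profiles and neural recordings are vectors of nonnegative integers, often with many dependent coordinates and a wide range of values. Several recent generative models work directly on such vectors (Wei and Pearson, 2026; Fishman et al., 2026; Shenfeld et al., 2026). Their main sampling cost is the number of sequential model evaluations. Count Flow Map (Wei, 2026) reduces this cost by learning finite-time transitions, each a mixture of $J$ kernels with independent Poisson births and Binomial deaths. Under uniform accuracy and consistency assumptions, its map error after $L$ equal steps is $O(1/L)$. That bound does not tell us how many steps the transition family actually needs, or how much the mixture helps.

Related convergence results analyze samplers that follow a prescribed process. Wei and Pearson (2026) obtain an $O(1/L)$ discretization error for count flow matching with bounded Lipschitz rates. For categorical data, Hayakawa et al. (2025) show that product kernels with the exact coordinate marginals have error $O(1/L)$ under regularity conditions, and they give a matching example. This motivates mixture kernels, which Ahmed et al. (2026) also use. For $\tau$-leaping in uniform discrete diffusion, Dmitriev et al. (2026) show that staying close to the reverse process can require a number of steps linear in $d$. In another direction, Jiang et al. (2025) show that factorized categorical samplers simulate sampling circuits when given enough workspace. Their constructions rely on deterministic updates. A Poisson–Binomial transition has only two such updates: it can keep a count or set it to zero.

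We study the best error over all choices of Poisson–Binomial transitions. In the worst case, about $\log_2\log_2R$ steps are needed to cover distance $R$, and the error then falls geometrically. Neither part can be removed by adding mixture components. Our contributions are the following:

- We bound the probability that an $L$-step sampler outputs any given count vector. The bound allows arbitrary mixtures and parameters that depend on the whole past.
- We construct a single-component sampler that matches the resulting lower bound, up to the constant multiplying $\log(d/\delta)$. For any source and target with finite mean displacement, its error is exponentially small in $L$.
- We give an example in which every sampler that tracks the signed-binomial bridge is exponentially slower in its dependence on $R$. This also limits what the error bound of Wei (2026) can certify.

## 2 Method

This section defines the samplers and states the results. Appendix A contains the proofs. Logarithms without a subscript are natural, and $C$ and the constants in $O(\cdot)$ are absolute.

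### 2.1 Poisson–Binomial samplers

For $x\in\mathbb N_0$, $a\ge0$ and $q\in[0,1]$, let $\mathrm{PB}(x;a,q)$ be the law of
$$
x-D+B,\qquad D\sim\operatorname{Binomial}(x,q),\quad B\sim\operatorname{Poisson}(a),
$$
with $D$ and $B$ independent. A *product kernel* on $\mathcal X=\mathbb N_0^d$ has the form
$$
K(\cdot\mid x)=\bigotimes_{i=1}^d\mathrm{PB}\bigl(x_i;a_i(x),q_i(x)\bigr),
$$
where $a_i$ and $q_i$ are arbitrary functions of the full state. A *$J$-component kernel* mixes $J$ product kernels with state-dependent weights. The value $J=\infty$ allows countable mixtures. An $L$-step sampler draws $Z_0\sim p_0$ and then $Z_k\sim K_k(\cdot\mid Z_{k-1})$ for $k=1,\dots,L$. The identity is a product kernel, so a sampler can always be padded with idle steps.

These are the transitions of Count Flow Map, together with their boundary cases. On an interval of length $\Delta$, that model sets
$$
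a=\Delta\lambda e^{\Delta c^+},\qquad q=1-\exp\bigl(-\Delta\beta e^{\Delta c^-}\bigr),
$$
where $\lambda,\beta$ are the diagonal rates and $c^\pm$ are finite-time corrections. If $\lambda,\beta>0$, the corrections can produce every $a>0$ and $q\in(0,1)$. The law $\mathrm{PB}(x;a,q)$ is continuous in $(a,q)$ in total variation (TV). Hence, on any $L$-step grid and with any strictly positive diagonal rates, unrestricted corrections reproduce our samplers to any desired accuracy.

Let $L_J(R,d,\delta)$ be the least $L$ with the following property. Whenever $p_0,p_1$ have a coupling $(X,Y)$ with $\|Y-X\|_\infty\le R$ almost surely, some $J$-component kernels satisfy $D_{\rm TV}(p_1,p_0K_1\cdots K_L)\le\delta$. The counts themselves may be unbounded.

**Theorem 1 (Optimal number of steps).** For all integers $R\ge2$ and $d\ge1$, all $0<\delta\le1/2$, and all $1\le J\le\infty$,
$$
\log_2\log_2R+\log_2\frac d\delta-8
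\;\le\;L_J(R,d,\delta)\;\le\;
\log_2\log_2R+C\log_2\frac d\delta .
$$

In the worst case, mixtures therefore leave the coefficient of $\log_2\log_2R$ unchanged and can improve only the constant in the second term.

### 2.2 Lower bound for arbitrary mixtures

Moving a count by $n$ typically leaves noise of order $\sqrt n$, unless the destination is near zero. Also, one step lands an incorrect count on a given positive target with probability at most $1/2$. The potential
$$
\psi(0)=0,\qquad \psi(n)=\max\{36,\ 11+\log n\}\quad(n\ge1)
$$
captures both effects, since each says that a step can at best roughly halve $\psi$.

**Theorem 2 (Point probabilities).** For $x,y\in\mathcal X$, put $n_i=\min\{|x_i-y_i|,y_i\}$. Every $L$-step sampler, with any number of components, satisfies
$$
\mathbb P(Z_L=y\mid Z_0=x)\le\exp\Bigl(-\frac{2^{-L}}{72}\sum_{i=1}^d\psi(n_i)\Bigr).
\tag{1}
$$
The bound still holds if the parameters depend on the past and on auxiliary randomness, provided that each step is a product of Poisson–Binomial laws conditional on this information.

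The proof is in Appendix A.2. The recursion $n\mapsto\sqrt n$ is familiar from interpolation search (Yao and Yao, 1976). Here an exponential moment combines it with the dependence on dimension and accuracy, so that the three costs add.

### 2.3 Transport with a single component

With unrestricted mixtures, the upper bound is simple. Each component represents a destination and aims half a count short of it in every incorrect coordinate.

**Proposition 3 (Unrestricted mixtures).** In the range of Theorem 1,
$$
L_\infty(R,d,\delta)\le\log_2\log_2R+2.41\log_2(d/\delta)+6 .
$$
If the target is a point mass, product kernels achieve the same bound.

For general targets, a product kernel cannot draw a shared destination, and the state has no separate memory in which to keep one. The next theorem overcomes both difficulties.

**Theorem 4 (One component).** Let $R\ge2$ and $0<\delta\le1/2$. Suppose that a coupling $\pi$ of $p_0,p_1$ satisfies $\pi(\|Y-X\|_\infty>R)\le\delta/2$. Then there are
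$$
L\le\log_2\log_2R+C\log_2(d/\delta)
$$
product kernels with $D_{\rm TV}(p_1,p_0K_1\cdots K_L)\le\delta$. All their Poisson means are $O(R+d^2/\delta^2)$.

The construction, given in Appendix A.4, has three stages.

**Coarse transport.** We divide count space into cells. The noisy position within a cell serves as a random seed that selects a smaller cell. Each step roughly takes the square root of the side length.

**Gradual release.** Once the side length is of order $(d/\delta)^2$, a small fraction of the remaining coordinates is released toward its destination in each round. The other coordinates stay noisy and supply the shared randomness. The entropy of the remaining displacement falls fast enough for the shrinking set of seeds to keep supplying it.

**Remaining coordinates.** A bounded number of seeds is left. We finish each by bisection, followed by small moves that contract an exponential transport cost.

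Replacing a random choice by a function of a diffuse observation goes back to Dvoretzky et al. (1951). We use a discrete version, based on the interval partition of Han and Hoshi (1997). Jiang et al. (2025) also use earlier sampler outputs as random bits.

**Corollary 5 (Exponential terminal error).** If $M=\mathbb E_\pi\|Y-X\|_1<\infty$, then for every $L$ there are product kernels with
$$
D_{\rm TV}(p_1,p_0K_1\cdots K_L)\le 2d\cdot2^{-(L-\log_2\log_2(M+2))/C}.
$$

### 2.4 Cost of following the bridge

On a grid $0=t_0<\dots<t_L=\tau=1-\varepsilon$, Wei (2026, Appendix A.7) bounds the terminal error by
$$
\varepsilon\,\mathbb E_\pi\|Y-X\|_1
+\sqrt{\tfrac\tau2\bigl[\mathcal L_{\rm diag}(\theta)-\mathcal L^\star_{\rm diag}\bigr]}
+2\eta_{\rm comp}\sum_{k=1}^L(t_k-t_{k-1})^2 .
\tag{2}
$$
Here $\mathcal L_{\rm diag}-\mathcal L_{\rm diag}^\star$ is the excess rate-matching loss, and $\eta_{\rm comp}$ is the normalized midpoint inconsistency. Let $p_t$ be the bridge marginals and $\mu_k$ the law of $Z_k$. Under the assumptions of that bound, (2) also bounds the *tracking error*
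$$
\mathcal E=\max\Bigl\{D_{\rm TV}(\mu_L,p_1),\ \max_{k<L}D_{\rm TV}(\mu_k,p_{t_k})\Bigr\},
$$
as we check in Appendix A.5.

**Proposition 6 (Tracking lower bounds).** Let $p_0$ and $p_1$ be the point masses at $0$ and $(R,\dots,R)$, so that $p_t=\operatorname{Binomial}(R,t)^{\otimes d}$. For any number of components:

1. On a uniform grid, $\mathcal E\ge(1-e^{-dR/L})/3$. In particular, $\mathcal E\le\delta\le1/8$ requires $L\ge dR/(4\delta)$.
2. On any grid, $\mathcal E\le1/8$ requires $L\ge\frac1{12}\log_2R$.

For this example, the sum (2) cannot decay faster than $1/L$ on uniform grids, even if the model is chosen separately for each $L$.

## 3 Examples

**Point-mass target.** Take the endpoints of Proposition 6 with $d=2000$, $R=50$ and $\delta=0.1$. Inequality (1) bounds the success probability by $\exp(-2000/2^{L+1})$, so at least 14 steps are necessary. By Proposition 3, 42 product kernels suffice. Tracking the bridge on a uniform grid to the same accuracy takes at least 250,000 steps.

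**Targets with positive entropy.** Start at $0$, and let $p_1$ be any distribution on $\{R,\dots,R+w-1\}^d$, where $w\ge2$. Summing (1) over this box shows that the error is at least $1-w^dR^{-d2^{-L}/72}$. Error at most $1/2$ therefore requires
$$
L\ge\log_2\frac{\log R}{\log w}-8 .
$$

**Poisson mixtures.** With $q=1$, one step produces any $J$-component mixture of product Poisson laws. Our lower bounds are thus compatible with the good one-step results that Wei (2026) reports for Gamma–Poisson targets.

## 4 Conclusion

We determined the worst-case number of Poisson–Binomial transitions needed for count transport, up to the constant multiplying $\log(d/\delta)$ and an additive constant. A single component attains this order for arbitrary dependent targets.

The results have several limitations. First, the coefficient of $\log_2(d/\delta)$ remains open. Our bounds place it between 1 and 2.41 for unrestricted mixtures, while our constant for one component is large. Second, the kernels in Theorem 4 depend on the full source and target distributions and may need large networks. We do not show that a training objective finds them. Third, the lower bound is specific to this transition family. Binomial births with a freely chosen number of trials can reach a point mass in one step. For concentrated targets, changing the birth law can therefore save steps that adding mixture components cannot.

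## A Additional Details and Proofs

### A.1 One-step estimates

**Lemma 1.** Let $Z\sim\mathrm{PB}(x;a,q)$ have mean $m$ and variance $v$, and let $y\in\mathbb N_0$.

- (a) If $v>0$, then $\mathbb P(Z=y)\le\sqrt{\pi/(8v)}$.
- (b) If $y\ge1$ and $y\ne x$, then $\mathbb P(Z=y)\le1/2$.
- (c) If $n=\min\{|x-y|,y\}\ge1$, then $\mathbb P(|Z-y|<r)\le4r/\sqrt n$ for every real $r\ge1$.

*Proof.* (a) The variable $Z$ is a sum of independent Bernoulli and Poisson variables. Hence
$$
|\mathbb Ee^{itZ}|\le e^{-v(1-\cos t)}\le e^{-2vt^2/\pi^2}\qquad(|t|\le\pi).
$$
Fourier inversion gives the bound.

(b) Write $Z=S+B$ with $S\sim\operatorname{Binomial}(x,1-q)$, and put $u=\mathbb P(S=y)$. If $y>x$, then $u=0$. If $1\le y<x$, then
$$
\mathbb P(S=y-1)\,\mathbb P(S=y+1)=\frac y{y+1}\,\frac{x-y}{x-y+1}\,u^2\ge\frac{u^2}4 .
$$
The two neighboring probabilities therefore sum to at least $u$, so $u\le1/2$. The same argument for the Poisson law shows that $b=\max_{k\ge1}\mathbb P(B=k)\le1/2$. Also $b\le1-e^{-a}$. Now
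$$
\mathbb P(Z=y)\le ue^{-a}+(1-u)b .
$$
The right side is affine in $u$ and is at most $1/2$ at both $u=0$ and $u=1/2$.

(c) If $m\ge x$, then $v\ge a\ge m-x$. If $m<x$, then $q\ge(x-m)/x$, and
$$
v=xq(1-q)+a\ge qm\ge m(x-m)/x .
$$
In both cases $v\ge\frac12\min\{|x-m|,m\}$.

If $v\ge n/4$, apply (a) to the at most $3r$ integers in the window, using $3\sqrt{\pi/2}<4$. If $v<n/4$, then $|m-y|>n/2$, because $z\mapsto\min\{|x-z|,z\}$ is 1-Lipschitz. We may assume $r<\sqrt n/4\le n/4$. Chebyshev's inequality then bounds the probability by $16v/n^2<4/n\le4r/\sqrt n$. ∎

### A.2 Proof of the lower bound

**Lemma 2.** Let $Z\sim\mathrm{PB}(x;a,q)$, $n=\min\{|x-y|,y\}$ and $n'=\min\{|Z-y|,y\}$. For $0<\alpha\le1/36$,
$$
\mathbb Ee^{-\alpha\psi(n')}\le e^{-\alpha'\psi(n)},\qquad \alpha'=\tfrac\alpha2(1-9\alpha).
$$

*Proof.* The case $n=0$ is immediate. If $1\le n\le e^{25}$, then $\psi(n)=36$, and Lemma 1(b) gives
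$$
\mathbb Ee^{-\alpha\psi(n')}\le\frac{1+e^{-36\alpha}}2=e^{-18\alpha}\cosh(18\alpha)\le e^{-18\alpha+162\alpha^2}=e^{-36\alpha'} .
$$

Suppose that $n>e^{25}$, so $\psi(n)=11+\log n$. For $r\ge1$ we have $\mathbb P(n'<r)\le4r/\sqrt n$. This is Lemma 1(c) if $r\le y$, and it is trivial if $r>y\ge n$. Put $U=\psi(n)/2+4-\psi(n')$. We claim that
$$
\mathbb P(U>t)\le e^{-t/2}\qquad(t\ge0).
$$
The event is $\{\psi(n')<s\}$, where $s=\frac12\log n+9.5-t$, and it is empty if $s\le0$. If $s>0$, it implies $n'<\max\{1,e^{s-11}\}$, so its probability is at most
$$
\max\{4n^{-1/2},\ 4e^{-1.5-t}\}.
$$
The second term is at most $e^{-t/2}$, since $e^{1.5}>4$. For the first, $s>0$ and $n^{1/4}>e^{6.25}$ give
$$
e^{-t/2}>n^{-1/4}e^{-4.75}>4n^{-1/2}.
$$
This proves the claim. It follows that $\mathbb Ee^{\alpha U}\le(1-2\alpha)^{-1}\le e^{4\alpha}$. Therefore $\mathbb Ee^{-\alpha\psi(n')}\le e^{-\alpha\psi(n)/2}\le e^{-\alpha'\psi(n)}$. ∎

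**Proof of Theorem 2.** Let $H(z)=\sum_i\psi(\min\{|z_i-y_i|,y_i\})$. Conditional on the past and the selected parameters, the next coordinates are independent. Multiplying the bounds of Lemma 2 and averaging gives
$$
\mathbb Ee^{-\alpha H(Z_k)}\le\mathbb Ee^{-\alpha'H(Z_{k-1})}.
$$
Set $\alpha_0=1/36$ and $\alpha_{j+1}=\frac{\alpha_j}2(1-9\alpha_j)$. Since $9\alpha_j\le2^{-j}/4$, we have $\prod_j(1-9\alpha_j)\ge1/2$, and hence $\alpha_L\ge2^{-L}/72$. Starting from $Z_0=x$,
$$
\mathbb P(Z_L=y)\le\mathbb Ee^{-\alpha_0H(Z_L)}\le e^{-\alpha_LH(x)} .\qquad∎
$$

**Lower bound in Theorem 1.** Take point masses at $x=0$ and $y=(R,\dots,R)$. Error at most $\delta\le1/2$ implies
$$
4^{-\delta}\le1-\delta\le\exp(-2^{-L}d\log R/72).
$$
Thus $2^L\ge d\log_2R/(144\delta)$, and $\log_2144<8$. ∎

### A.3 Elementary moves and unrestricted mixtures

All our constructions use three Poisson–Binomial laws.

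**Direct move.** For real $m\ge0$, the *direct move* from $x$ with mean $m$ is $\mathrm{PB}(x;m-x,0)$ if $m\ge x$, and $\mathrm{PB}(x;0,(x-m)/x)$ otherwise. Its variance is at most $|m-x|$, and its law is continuous in $m$.

**Aiming.** To *aim* from $x$ at $y\in\mathbb N_0$, make the direct move with mean $y-\frac12\operatorname{sgn}(y-x)$. If $x=y$, the count stays fixed. If the gap $g=|y-x|$ is positive, the new gap $g'$ satisfies $\mathbb Eg'^2\le\frac14+(g-\frac12)=g-\frac14$. Consequently, for every integer $g\ge0$,
$$
\mathbb Eg'^2\le\min\{g,\tfrac34g^2\},\qquad 1+\mathbb Eg'^2\le(1+g^2)^{5/6}.
\tag{3}
$$
For the last inequality, use $7/4\le2^{5/6}$ when $g=1$, and $g+3/4\le g^{5/3}$ when $g\ge2$.

**Spreading.** For a power of two $h\ge2$, an *$h$-cell* is an integer interval $I=[kh,(k+1)h)$ with $k\in\mathbb N_0$. Its center is $c=kh+h/2$. To *spread* $x$ into $I$, choose
$$
xq=\min\{x,(x-c)_++h/2\},\qquad a=c-x+xq=\min\{c,(c-x)_++h/2\},
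$$
with $q=0$ if $x=0$. The mean is $c$, and the variance lies between $h/2$ and $|x-c|+h$. Lemma 1(a) and Chebyshev's inequality give
$$
\max_z\mathbb P(Z=z)\le h^{-1/2},\qquad \mathbb P(Z\notin I)\le\frac{4(|x-c|+h)}{h^2}.
\tag{4}
$$
If $x\in I$, the second bound is at most $6/h$.

**Proof of Proposition 3.** Draw $(Z_0,Y)$ from the coupling. At each step, aim every coordinate independently at $Y_i$. By (3) and Jensen's inequality, the mean squared gap $v$ of a coordinate becomes at most $\min\{\sqrt v,3v/4\}$. It starts at most $R^2$, so it is at most 2 after $\lceil\log_2\log_2R\rceil+1$ steps. After another $\lceil\log_{4/3}(2d/\delta)\rceil$ steps it is at most $\delta/d$, and then $\mathbb P(Z_L\ne Y)\le\delta$. The total is within the stated bound.

To remove the hidden variable $Y$, let $K_k(\cdot\mid x)$ mix the aiming kernels with weights $\mathbb P(Y=y\mid Z_{k-1}=x)$. By induction, this preserves the law of every $Z_k$. This is the standard reduction to Markov rules (Derman and Strauch, 1966). If $Y$ is deterministic, there is only one component. ∎

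### A.4 Single-component construction

Let $N$ be the least power of two with $N\ge C_0d^2/\delta^2$. The absolute constant $C_0\ge64$ is fixed at the end.

#### A.4.1 Partial plans

A *plan* from a finite measure $\mu$ to a finite measure $\nu$ is a nonnegative measure $\gamma$ on pairs $(X,Y)$ whose marginals are at most $\mu$ and $\nu$. Write $|\gamma|$ for its mass. Laws under $\gamma$ are not normalized.

We maintain a plan from the current law of the sampler to $p_1$. Three operations preserve this property:

- *Discarding* restricts the plan, or its last transition, to an event.
- *Re-pairing* replaces the plan by a measure whose two marginals are no larger.
- *Stepping* applies to $X$ a product kernel that depends only on $X$, and leaves $Y$ unchanged.

Only stepping changes the sampler. Each kernel is the identity at states to which the plan gives no mass. If the final plan is supported on $\{X=Y\}$, the terminal error is at most $1-|\gamma|$. We begin with $\pi$ restricted to $\{\|Y-X\|_\infty\le R\}$, which has mass at least $1-\delta/2$.

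The following lemma makes information about $Y$ readable from $X$.

**Lemma 3 (Reading a label).** Let $V=V(X)$, and let $F=F(V,Y)$ take at most $Q$ values on the support of $\gamma$ for each value of $V$. Suppose that
$$
\sum_v\ \max_{x:V(x)=v}\gamma(X=x)\le b .
\tag{5}
$$
Then there is a re-pairing that loses mass at most $Qb$, does not increase the law of $(V,Y)$, and makes $F$ a function of $X$ on its support.

*Proof.* Fix $v$, and partition $[0,\gamma(V=v))$ into intervals in two ways. The first partition has lengths $\gamma(X=x)$ for $V(x)=v$. The second has lengths $\gamma(V=v,Y=y)$, arranged in at most $Q$ blocks according to the label. Give $(x,y)$ the length of the intersection of their intervals. Then discard each $x$ whose interval has a block boundary in its interior. At most $Q-1$ states are discarded, and each remaining state has a single label. Sum the losses over $v$. ∎

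#### A.4.2 Coarse transport

Put $N_j=N2^{2^j+j-1}$ for $j\ge0$, so $N_0=N$. Let $r\ge1$ be least with $N_r\ge R$, and then reduce $N_r$ to the least power of two that is at least $\max\{R,N\}$. We have $N_r\ge N_{r-1}$, $r\le\log_2\log_2R+1$, and
$$
u_j:=N_j/N_{j-1}^2\le2^{3-j}/N\qquad(1\le j\le r).
$$
Say that a plan is *at level $j$* if the following hold:

- Each $Y_i$ lies in the $N_j$-cell of $X_i$ or in an adjacent one.
- Condition (5) holds with $b=N_j^{-d/2}$, where $V$ is the vector of $N_j$-cells of $X$.

First spread every coordinate into its own $N_r$-cell, and discard all exits. This loses at most $6d/N$. The retained transitions preserve $V$, so (4) gives $\gamma(X=x)\le N_r^{-d/2}w_{V(x)}$, where $w_v$ is the mass of $\{V=v\}$ before the step. Since $N_r\ge R$, the plan is at level $r$.

At level $j\ge1$, apply Lemma 3 with $F$ equal to the vector of $N_{j-1}$-cells of $Y$. We may take $Q=(3N_j/N_{j-1})^d$. As $u_j\le1/16$, the loss is at most $(3\sqrt{u_j})^d\le3\sqrt{u_j}$. Adjacency is preserved, because it is a property of $(V,Y)$.

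The label is now a function of $X$. We can therefore use a product kernel to spread each $X_i$ into the $N_{j-1}$-cell of $Y_i$. The center of that cell is within $2N_j$ of $X_i$, so discarding all misses loses at most $12du_j$. On the retained transitions, the new cell vector of $X$ equals $F$. Thus each new atom in cell vector $v$ has mass at most $N_{j-1}^{-d/2}$ times the previous mass of $\{F=v\}$. The plan is at level $j-1$.

After $r+1$ steps in total, $X_i$ and $Y_i$ share an $N$-cell for every $i$. The loss is at most
$$
6d/N+\sum_{j=1}^r(3\sqrt{u_j}+12du_j)=O(d/\sqrt N).
$$

#### A.4.3 Gradual release

Skip this stage if $d<120$. Otherwise, set
$$
d_0=d,\qquad d_k=d_{k-1}-\lfloor d_{k-1}/120\rfloor .
$$
This sequence reaches 119 at some $k_0=O(\log d)$ and then stays constant. In round $k\ge1$, the coordinates $i\le d_k$ are *seeds* and the others are *released*. A coordinate first released in round $j$ has *age* $s_i=k-j$. With $\kappa=11/12$, define
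$$
G=(Y_i-X_i)_{i>d_k},\qquad W=\sum_{i>d_k}\kappa^{s_i},\qquad
\Psi(G)=\prod_{i>d_k}\bigl(1+\kappa^{-s_i}G_i^2\bigr).
$$
Round $k$ has three parts and uses two sampler steps.

1. Spread each seed into its own $N$-cell, holding the released coordinates fixed. Discard all exits.
2. Discard the events $\Psi(G)>N^{2W+1}$ and $\|G\|_\infty>N$. Apply Lemma 3 with label $G$, where $V$ consists of the $N$-cells of the seeds and the exact values of the released coordinates.
3. Aim every released coordinate at $Y_i=X_i+G_i$, holding the seeds fixed.

Part 3 is a product kernel because part 2 makes $G$ a function of $X$. Each seed continues to share its cell with $Y_i$, since this is a property of $(V,Y)$. In particular, every coordinate has gap less than $N$ when it is released.

**Moments of the gaps.** Let $P$ be the transition operator on pairs $(x,y)\in\mathbb N_0^2$ that aims $x$ at $y$. At the start of round $k$, all nonnegative functions $\varphi_i$ satisfy
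$$
\int\prod_{i>d_k}\varphi_i(X_i,Y_i)\,d\gamma\le\prod_{i>d_k}\ \sup_{|x-y|<N}(P^{s_i}\varphi_i)(x,y).
\tag{6}
$$
We prove this by induction. Bound the factors of age zero by their suprema, which settles $k=1$. For $k>1$, consider the joint law of the pairs $(X_i,Y_i)$ with $i>d_{k-1}$. Parts 1 and 2 of round $k-1$ do not increase this law, and part 3 applies $P$ independently to the pairs. The induction hypothesis for the functions $P\varphi_i$ now gives (6). The inequality also holds after part 1 of the current round.

Let $v_s$ be the supremum of the mean squared gap after $s$ aiming steps, over starting pairs with gap less than $N$. By (3) and Jensen's inequality,
$$
1+v_s\le N^{2(5/6)^s},\qquad v_s\le(3/4)^sN^2,\qquad v_s\le N\ \text{ for }s\ge1 .
\tag{7}
$$
Bernoulli's inequality and $5/6\le\kappa^2$ give
$$
1+\kappa^{-s}v_s\le(1+v_s)^{\kappa^{-s}}\le N^{2\kappa^s}.
$$
Hence $\int\Psi(G)\,d\gamma\le N^{2W}$ by (6), and the first discard in part 2 loses at most $1/N$. Coordinates of age zero have $|G_i|<N$. For each older coordinate, (6) and (7) give $\int G_i^2\,d\gamma\le N$. The second discard therefore loses at most $d/N$.

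**Number of labels.** Since $N\ge64>e^4$,
$$
\sum_{z\in\mathbb Z}\frac1{1+\kappa^{-s}z^2}\le1+4\kappa^s\le N^{\kappa^s}.
$$
Thus $\sum_G1/\Psi(G)\le N^W$, and at most $Q=N^{3W+1}$ vectors satisfy $\Psi(G)\le N^{2W+1}$.

At most $d_{k-s-1}/120$ coordinates have age $s$, and $d_{k-s-1}\le(120/119)^{s+1}d_k$. Therefore
$$
W\le\frac{d_k}{120}\sum_{s\ge0}\kappa^s\Bigl(\frac{120}{119}\Bigr)^{s+1}=\frac{d_k}9 .
$$
The retained transitions of part 1 preserve $V$, so (4) gives condition (5) with $b=N^{-d_k/2}$. As $d_k\ge119$, Lemma 3 loses at most
$$
Qb\le N^{1-d_k/6}\le1/N .
$$

**End of the stage.** Including the exits in part 1, each round loses at most $9d/N$. Run $k_0+\lceil3\log_{4/3}N\rceil=O(\log N)$ rounds. By (6) and (7), every released coordinate then has $\int G_i^2\,d\gamma\le1/N$. Discard $\{G\ne0\}$, losing at most $d/N$.

Now $X_i=Y_i$ for all but at most 119 fixed indices $i$. For those indices, $X_i$ and $Y_i$ share an $N$-cell. This stage uses $O(\log N)$ steps and loses mass $O(d\log N/N)$.

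#### A.4.4 Remaining coordinates

**Lemma 4 (One coordinate).** Let $\gamma$ be a finite measure on $\mathbb N_0^2$ under which $X$ and $Y$ share an $N$-cell, with marginals $\gamma_X,\gamma_Y$. There is a composition $K$ of $O(\log N)$ single-component kernels such that
$$
\sum_z\min\{(\gamma_XK)(z),\gamma_Y(z)\}\ge\bigl(1-O(\log N/N)\bigr)|\gamma| .
$$
The number of kernels depends only on $N$.

*Proof.* We use plans with target $\gamma_Y$.

*Bisection.* Suppose that $X$ and $Y$ share an $h$-cell, where $h>35\log N$. Fix a cell $I$ of positive mass, with center $c$. Let $\theta$ be the fraction of its mass for which $Y\ge c$.

From $x\in I$, make a direct move with mean $m\in[c-h/4,c+h/4]$. Its variance $v$ is at most $h$. Bernstein's inequality for Poisson and Binomial variables states that $\mathbb P(|Z-m|\ge t)\le2\exp(-t^2/(2v+2t/3))$. It gives
$$
\mathbb P(|Z-m|\ge h/4)\le2e^{-h/35}\le2/N .
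$$
Hence $Z$ leaves $I$ with probability at most $2/N$. Moreover, $\mathbb P(Z\ge c)$ is continuous in $m$. It is at most $2/N$ at the left endpoint and at least $1-2/N$ at the right endpoint. Choose $m=m(x)$ so that it is within $2/N$ of $\theta$.

Of the mass in $I$, a fraction at least $\theta-4/N$ lands in the upper half and a fraction at least $1-\theta-4/N$ lands in the lower half. Re-pair it with the $Y$-mass in the same half. This loses a fraction at most $8/N$, and now $X$ and $Y$ share an $(h/2)$-cell. Starting from $h=N$, at most $\log_2N$ such steps give $|X-Y|<35\log N$.

*Contraction.* Define $\phi(0)=0$, $\phi(g)=2^g$ for $g\ge1$, and
$$
\Phi(\gamma)=\int\phi(|Y-X|)\,d\gamma .
$$
We show that one step and a lossless re-pairing multiply $\Phi$ by at most $47/48$.

Condition on $X=x$. Choose $\sigma\in\{-1,1\}$ so that $E=\{\sigma(Y-x)>0\}$ carries at least half of the conditional cost, and let $f=\mathbb P(E)$. If $f=0$, stay at $x$. Otherwise, put $a=f/6$ and make the direct move with mean $x+\sigma a$. This is allowed, since $\sigma=-1$ and $f>0$ imply $x\ge1$.

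The new state is $x+\sigma T$, where $T$ is $\operatorname{Poisson}(a)$ or $\operatorname{Binomial}(x,a/x)$. In both cases,
$$
\mathbb P(T\ge1)\le a\le f,\qquad \mathbb P(T=1)\ge a(1-a),\qquad \mathbb P(T=k)\le a^k/k! .
$$
Couple $T$ with $Y$ as follows. Off $E$, set $T=0$. On $E$, draw $T$ independently of $Y$, with $\mathbb P(T=k\mid E)=\mathbb P(T=k)/f$ for $k\ge1$. Both marginals are unchanged, so this is a re-pairing.

On $E$, let $g\ge1$ be the old gap. If $T=1$, the cost is at least halved. If $T=k\ge2$, the new gap is $|g-k|\le g+k-2$, so the cost grows by a factor at most $2^{k-2}$. The expected cost on $E$ is thus multiplied by at most
$$
1-\frac{a(1-a)}{2f}+\frac1f\sum_{k\ge2}\frac{2^{k-2}a^k}{k!}
\le1-\frac5{72}+\frac{a^2}f\le\frac{23}{24}.
$$
The cost off $E$ is unchanged, which gives the factor $47/48$.

After bisection, $\Phi\le2^{35\log N}|\gamma|\le N^{25}|\gamma|$. Another $O(\log N)$ steps reduce it to $|\gamma|/N$. The mass off the diagonal is at most $\Phi$, which proves the lemma. ∎

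We treat the remaining coordinates one at a time. For coordinate $i$, hold $X_{-i}$ fixed. For each value $u$, apply Lemma 4 to the law of $(X_i,Y_i)$ on $\{X_{-i}=u\}$. The resulting steps are product kernels on $\mathcal X$.

Let $w_u(z)$ be the minimum appearing in the lemma. For $x=(z,u)$ and $y$ with $y_i=z$, give $(x,y)$ the new mass
$$
w_u(z)\,\gamma(Y=y\mid X_{-i}=u,\ Y_i=z),
$$
interpreted as zero if $w_u(z)=0$. This is a plan for the updated sampler, and it is supported on $\{X_i=Y_i\}$. It does not increase the law of $(X_{-i},Y)$, so the equalities and cell relations in the other coordinates persist. After at most 119 applications, the plan is supported on $\{X=Y\}$.

#### A.4.5 Terminal error

**Proof of Theorem 4.** The three stages lose mass $O(d/\sqrt N)$, which is at most $\delta/2$ if $C_0$ is large enough. The final diagonal plan therefore has mass at least $1-\delta$. The number of steps is
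$$
r+1+O(\log N)\le\log_2\log_2R+C\log_2(d/\delta),
$$
where we used $d/\delta\ge2$. Every spreading move has Poisson mean at most $3N_r\le6\max\{R,N\}$. Every other move has Poisson mean at most $N$. This proves Theorem 4, and with it the upper bound in Theorem 1. ∎

**Proof of Corollary 5.** For $\delta\le1/2$, Markov's inequality allows $R=2(M+2)/\delta$ in Theorem 4. Since
$$
\log_2R\le\log_2(M+2)\,\bigl(1+\log_2(2/\delta)\bigr),
$$
it suffices to take $\log_2\log_2(M+2)+C\log_2(d/\delta)$ steps, after enlarging $C$. Given $L$, set $\delta=d\,2^{-(L-\log_2\log_2(M+2))/C}$. If $\delta\le1/2$, the error can be made at most $\delta$. Otherwise the claimed bound exceeds 1. ∎

### A.5 Tracking error analysis

**Relation to (2).** Let $P^\theta_{s,t}$ be the exact transitions of the learned generator. We use two estimates from Wei (2026, Appendix A.7), under the assumptions made there.

- The path-space relative entropy on $[0,\tau]$ of the exact process with respect to the learned process is at most $\tau(\mathcal L_{\rm diag}-\mathcal L^\star_{\rm diag})$.
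- Uniformly in the starting state, $K_{\theta,s,t}$ is within $2\eta_{\rm comp}(t-s)^2$ of $P^\theta_{s,t}$ in TV.

By data processing and Pinsker's inequality, the first estimate bounds $D_{\rm TV}(p_{t_k},p_0P^\theta_{0,t_k})$ by the second term of (2), for every $k$. Summing the second estimate over the first $k$ intervals bounds $D_{\rm TV}(p_0P^\theta_{0,t_k},\mu_k)$ by the third term. Together with the terminal bound, this shows that (2) is at least $\mathcal E$.

**Proof of Proposition 6, uniform grid.** Let $y=(R,\dots,R)$. Since $t_{L-1}\le1-1/L$, we have $p_{t_{L-1}}(y)\le e^{-dR/L}$. By Lemma 1(b), any state other than $y$ moves to $y$ with probability at most $1/2$. Therefore
$$
\mathcal E\ge1-\mu_L(y)\ge\tfrac12\bigl(1-\mu_{L-1}(y)\bigr)\ge\tfrac12\bigl(1-e^{-dR/L}-\mathcal E\bigr),
$$
which is the first claim. If $\mathcal E\le\delta\le1/8$, it gives $dR/L\le-\log(1-3\delta)\le4\delta$.

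**Proof of Proposition 6, arbitrary grid.** Let $A_k=R-(Z_k)_1$. Put $m_k=R(1-t_k)$ for $k<L$, and $m_L=0$. If $\mathcal E\le1/8$, the law of $A_k$ is within $1/8$ of $\operatorname{Binomial}(R,m_k/R)$ for every $k$. With $\bar m_k=\max\{m_k,1\}$, we claim that
$$
\bar m_k\le2^{12}\,\bar m_{k+1}.
$$
This is immediate if $m_k<64$ or $m_{k+1}>m_k/4$. Otherwise, put $\rho=4\sqrt{m_{k+1}}+1$ and consider the events
$$
A_k\ge m_k/2,\qquad \bigl|A_{k+1}-\lfloor m_{k+1}\rfloor\bigr|<\rho .
$$
By Chebyshev's inequality and the tracking assumption, each fails with probability at most $1/16+1/8$. Both therefore hold with probability at least $5/8$.

Let $y'=R-\lfloor m_{k+1}\rfloor$. On the first event, $\min\{|(Z_k)_1-y'|,y'\}\ge m_k/4$. By Lemma 1(c), the second event then has conditional probability at most $8\rho/\sqrt{m_k}$ under every component. Hence
$$
\sqrt{m_k}\le\tfrac{64}5\rho\le64\sqrt{\bar m_{k+1}},
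$$
which proves the claim. Since $\bar m_0=R$ and $\bar m_L=1$, we obtain $R\le2^{12L}$. ∎
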